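# On a Minimax Test for Uniqueness in Convex Planar Domains

Claude

*Autonomous unpublished manuscript*

Let $f:[0,+\infty[\to[0,+\infty[$ be locally Lipschitz, sublinear at infinity, positive on an interval $]0,\zeta[$ with $0<\zeta\le+\infty$, and zero beyond it. We consider the Dirichlet problem for $-\Delta u=\lambda f(u)$, together with the minimax equality whose failure is the hypothesis of Ricceri's three critical points theorem. We prove that this equality holds on an interval, for every linear perturbation, if and only if there is at most one positive solution on every bounded convex planar domain and for every $\lambda>0$. The only exception consists of first eigenfunctions, when $f$ is linear near $0$. The condition means that the one-dimensional time map is non-decreasing, and it gives the same uniqueness in balls of dimension $N\ge3$. For these nonlinearities, we also prove the converse of Ricceri's theorem on any bounded domain.

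*Keywords:* Minimax problem; Three critical points theorem; Uniqueness; Convex domain; Time map; Stable solution

*AMS 2020 Subject Classifications:* 35J61, 35A02, 35B35, 49J35

## 1. INTRODUCTION

In all that follows, $f:[0,+\infty[\to[0,+\infty[$ is a locally Lipschitz function such that

$$\lim_{t\to+\infty}\frac{f(t)}{t}=0,\qquad \{t>0: f(t)>0\}=\,]0,\zeta[$$

for some $\zeta\in\,]0,+\infty]$. We put $f(t)=f(0)$ for $t<0$ and $F(t)=\int_0^t f(s)\,ds$. Given a bounded domain $\Omega\subset\mathbb R^N$, with first Dirichlet eigenvalue $\lambda_1(\Omega)$, we endow $X=H_0^1(\Omega)$ with the norm $\|u\|=\|\nabla u\|_{L^2}$ and set

$$\Phi(u)=\frac12\|u\|^2,\qquad \Psi(u)=-\int_\Omega F(u)\,dx,\qquad I_\lambda=\Phi+\lambda\Psi .$$

For $\lambda\ge0$, the functional $I_\lambda$ is coercive, and its critical points are the weak solutions of

$$-\Delta u=\lambda f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{$P_\lambda$}$$

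For a concave function $h:[0,+\infty[\to\mathbb R$, consider the equality

$$\sup_{\lambda\ge0}\inf_{u\in X}\,(\Phi(u)+\lambda\Psi(u)+h(\lambda))=\inf_{u\in X}\sup_{\lambda\ge0}\,(\Phi(u)+\lambda\Psi(u)+h(\lambda)). \tag{1}$$

We shall use two results on (1). They hold for any two non-constant, sequentially weakly lower semicontinuous functionals $\Phi,\Psi$ on a separable reflexive Banach space, provided $\Phi+\lambda\Psi$ is coercive for all $\lambda\ge0$.

Ricceri's theorem ([16], Theorem 1) also requires, as is the case here, that the functionals be $C^1$, that $\Phi'$ have a continuous inverse and that $\Psi'$ be compact. It states that, if (1) fails for some continuous concave $h$, then $I_\lambda$ has at least three critical points for all $\lambda$ in a non-empty open interval. Cordaro's theorem ([8], Theorem 1), which settles a question raised in [15], states that (1) holds for all concave $h$ as soon as it holds for all linear $h$.

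Thus the choice of $h$ can be reduced to the simplest one. Two questions remain. Does the test (1) detect all cases of multiplicity on an interval of parameters? Can the choice of the domain be reduced to the simplest one as well? We answer the first affirmatively for every bounded domain, and the second for convex planar domains.

For $0\le s\le t<\zeta$ and $0<m<\zeta$, put

$$\beta(t,s)=\sqrt{2(F(t)-F(s))},\qquad T(m)=\int_0^m\frac{ds}{\beta(m,s)} .$$

The continuous function $T$ is the usual time map [17]. The number $T(m)$ is the first positive zero of the solution $U_m$ of $-U''=f(U)$, $U(0)=m$, $U'(0)=0$. Our main result is the following.

**Theorem 1** *For $f$ as above, these four assertions are equivalent:*

(i) *For $\Omega=\,]-1,1[$, equality (1) holds for every linear $h$.*

(ii) *$T$ is non-decreasing on $]0,\zeta[$.*

(iii) *For every bounded convex domain $\Omega\subset\mathbb R^2$, equality (1) holds for every concave $h$.*

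(iv) *For every bounded convex domain $\Omega\subset\mathbb R^2$ and every $\lambda>0$, problem $(P_\lambda)$ has at most one positive solution, unless $\lambda f(t)=\lambda_1(\Omega)t$ for all small $t>0$. In the latter case, all its positive solutions are first eigenfunctions.*

*When they hold, the conclusions of (iii) and (iv) are also true for every ball of $\mathbb R^N$, $N\ge3$.*

The proof uses a converse of Ricceri's theorem, which needs no assumption on the shape of $\Omega$.

**Theorem 2** *Let $f$ be as above and let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain. These assertions are equivalent:*

(a) *Equality (1) holds for every linear $h$.*

(b) *Equality (1) holds for every concave $h$.*

(c) *For every $\lambda>0$, each positive solution of $(P_\lambda)$ is a global minimum of $I_\lambda$.*

(d) *There are at most countably many $\lambda$ for which $(P_\lambda)$ has more than one positive solution.*

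The uniqueness statement also has a local form, which applies to superlinear equations. A positive solution is called *stable* if the first eigenvalue of the linearized operator is non-negative, and *strictly stable* if it is positive.

**Theorem 3** *Let $g:[0,M]\to\mathbb R$ be Lipschitz and positive on $]0,M]$, with time map non-decreasing on $]0,M]$. Let $\Omega$ be a bounded convex planar domain or a ball of $\mathbb R^N$, $N\ge3$. Let $\lambda>0$, and exclude the case where $\lambda g(t)=\lambda_1(\Omega)t$ for all small $t>0$. Then $-\Delta u=\lambda g(u)$ has at most one solution $u\in H_0^1(\Omega)$ with $0<u\le M$, and any such solution is strictly stable.*

As an application, let $s_*>0$ solve $s\tanh s=1$, and put $m_*=2\log\cosh s_*=1.1868\ldots$

**Corollary 1**

(1) *For $M>0$, the function $f(t)=e^{\min\{t,M\}}$ satisfies (iv) if and only if $M\le m_*$.*

(2) *For $a>0$, the Arrhenius function $f(t)=\exp(at/(a+t))$ satisfies (iv) if and only if $a\le a_0$, where $a_0\approx4.069$ is the one-dimensional threshold of Huang and Wang [12].*

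(3) *In a bounded convex planar domain, every positive solution of the Dirichlet problem for $-\Delta u=\lambda e^u$ with $\max u\le m_*$ is strictly stable.*

The classical criterion for uniqueness at every $\lambda$ is that $f(t)/t$ be decreasing; see Brezis and Oswald [5]. It implies (ii), but in the first two examples it stops at $M=1$ and $a=4$. Without it, the general results known to us restrict the size of $\lambda$ or of the domain [9, 3]. On convex planar domains, uniqueness for the superlinear powers $t^p$ was recently proved in [7, 2]. Those solutions are unstable, and that case is disjoint from ours. We do not know whether (ii) gives uniqueness in all convex domains of dimension $N\ge3$.

The main implication is (ii) $\Rightarrow$ (iv). We show that (ii) makes a certain solution of the linearized one-dimensional equation a Stieltjes function of the squared slope. This gives a lower bound for the second variation of $I_\lambda$ in terms of the curvature of the level sets. That curvature can have the wrong sign, even for stable solutions in convex planar domains [19]. A Jacobian inequality allows us to absorb its negative part.

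Several tools are borrowed. The nodal argument in Lemma 6 is that of Cabré and Chanillo [6] and of the Radó–Kneser–Choquet theorem, in the form of Alessandrini and Nesi [1]. Comparison with a model solution having the same value and gradient appears, with other models, in [13, 7, 2]. Lemma 1 combines Serrin's sweeping principle with the small-measure argument of [4]. Lemmas 2 and 3 adapt the ordering and foliation arguments familiar from Moser's theory [14].

## 2. PRELIMINARY LEMMAS

We first collect some standard facts; see [10] and [18, Chapter I].

**(A)** Solutions of $(P_\lambda)$ are non-negative and belong to $W^{3,p}_{\rm loc}(\Omega)$ for all finite $p$, hence to $C^2(\Omega)$. They are uniformly bounded in $H^1$ and in $L^\infty$ when $\lambda$ is bounded and $\Omega$ stays in a fixed ball. For fixed $\Omega$ and bounded $\lambda$, they form a relatively compact subset of $X$. If $\Omega$ is convex, they are continuous up to the boundary. A non-zero solution satisfies $0<u<\zeta$ in $\Omega$, so it solves $(P_\lambda)$ for only one $\lambda$.

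**(B)** By a subsolution we mean a bounded non-negative $w\in X$ with $-\Delta w\le\lambda f(w)$. The maximum of two subsolutions is a subsolution, and so is the extension of a subsolution by zero to a larger domain. If $w$ is a subsolution, $I_\lambda$ attains its minimum on $\{u\ge w\}$, and every minimum point is a solution.

Let $\bar u_\lambda$ maximize $\int_\Omega u$ among the solutions of $(P_\lambda)$. Applying these facts to $\max\{w,\bar u_\lambda\}$, we see that $\bar u_\lambda$ lies above every subsolution $w$ and minimizes $I_\lambda$ on $\{u\ge\bar u_\lambda\}$. We call it the *greatest solution*.

**(C)** If $u$ is a positive solution, then $\Delta u<0$, so $\nabla u\ne0$ almost everywhere. Hence $f$ is differentiable at $u(x)$ for almost every $x$, the function $f'(u)$ is bounded, and the partial derivatives of $u$ solve the linearized equation $-\Delta w=\lambda f'(u)w$. Put

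$$Q_u(\eta)=\int_\Omega\big(|\nabla\eta|^2-\lambda f'(u)\eta^2\big)\,dx .$$

Then

$$I_\lambda(u+\eta)=I_\lambda(u)+\tfrac12Q_u(\eta)+o(\|\eta\|^2). \tag{2}$$

Indeed, the remainder has the form $\int_\Omega r_\eta\,\eta^2$, where $r_\eta$ is uniformly bounded and tends to zero in measure as $\|\eta\|\to0$. The inequalities of Hölder and Sobolev give (2).

Since $Q_u(\eta)=Q_u(|\eta|)$, it follows from (B) and (2) that $\bar u_\lambda$ is stable whenever it is non-zero. Strict stability means that $Q_u(\eta)\ge c\|\eta\|^2$ for some $c>0$. If $u$ is stable but not strictly stable, the zeros of $Q_u$ in $X$ are the multiples of a positive solution of the linearized equation.

We call $(v,w)$ an *admissible pair with parameter $\lambda$* if $v$ solves $(P_\lambda)$ and $w\in H^1(\Omega)\cap L^\infty(\Omega)$ is a non-negative solution of $-\Delta w=\lambda'f(w)$ for some $\lambda'\ge\lambda$.

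**Lemma 1** *Fix $\Lambda>0$ and consider admissible pairs with parameter at most $\Lambda$.*

(1) *There is $\delta>0$ such that $|\{v>w\}|<\delta$ implies $v\le w$.*

(2) *Let such pairs $(v_s,w_s)$ depend continuously, in $L^2(\Omega)$, on $s$ in an interval $J$, with $v_s\not\equiv w_s$ for every $s$. If $v_s\le w_s$ for one $s\in J$, then the same is true for all $s\in J$.*

**Proof** The function $d=(v-w)^+$ belongs to $X$. By (A) and the Faber–Krahn inequality,

$$\|d\|^2\le\lambda\int_\Omega(f(v)-f(w))\,d\,dx\le C\int_\Omega d^2\,dx\le C'|\{v>w\}|^{2/N}\|d\|^2,$$

with constants independent of the pair. This proves the first part.

The set of $s$ for which $v_s\le w_s$ is closed in $J$. For such an $s$, we have $-\Delta(w_s-v_s)\ge-C(w_s-v_s)$, so $v_s<w_s$ in $\Omega$ by the strong maximum principle. Therefore $|\{v_\sigma>w_\sigma\}|\to0$ as $\sigma\to s$. By the first part, the set is also open. ∎

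**Lemma 2** *Let $u,u'$ be global minima of $I_\lambda,I_{\lambda'}$, respectively. If $0\le\lambda<\lambda'$, then $u\le u'$. If $\lambda=\lambda'$, then $u\le u'$ or $u'\le u$. In either case, $\Psi(u)=\Psi(u')$ implies $u=u'$.*

**Proof** We have

$$I_\lambda(\min\{u,u'\})+I_{\lambda'}(\max\{u,u'\})=I_\lambda(u)+I_{\lambda'}(u')-(\lambda'-\lambda)\int_\Omega(F(u)-F(u'))^+dx .$$

If $\lambda<\lambda'$, the last integral must vanish. Since $F$ is strictly increasing on $[0,\zeta[$, this gives $u\le u'$.

If $\lambda=\lambda'$, then $\max\{u,u'\}$ is a global minimum, hence a solution. By the strong maximum principle, it either equals $u'$ or is everywhere greater than $u'$. The last assertion follows from the ordering and the strict monotonicity of $F$. ∎

**Lemma 3** *Assume (a) of Theorem 2, and put $\rho^*=\sup_X(-\Psi)$. On $[0,\rho^*[$, there are a non-decreasing function $\rho\mapsto\lambda(\rho)$ and an increasing, $L^2$-continuous map $\rho\mapsto u_\rho$ with the following properties. One has $\lambda(0)=0$ and $u_0=0$; each $u_\rho$ is a global minimum of $I_{\lambda(\rho)}$; and each positive solution of $(P_\lambda)$ equals some $u_\rho$ with $\lambda(\rho)=\lambda$.*

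**Proof**

*1st Step.* Fix $\rho\in\,]0,\rho^*[$ and take $h(\lambda)=\rho\lambda$. The right-hand side of (1) is the minimum of $\Phi$ on $\{-\Psi\ge\rho\}$. Let $u_\rho$ attain it. Then $-\Psi(u_\rho)=\rho$, since otherwise $tu_\rho$ would do better for some $t<1$.

The upper semicontinuous function $\lambda\mapsto\inf_X I_\lambda+\rho\lambda$ tends to $-\infty$ at infinity, so it has a maximum point $\lambda(\rho)$. By (1),

$$\inf_X I_{\lambda(\rho)}=\Phi(u_\rho)-\rho\lambda(\rho)=I_{\lambda(\rho)}(u_\rho).$$

Put also $\lambda(0)=0$ and $u_0=0$. Lemma 2 gives the monotonicity of both maps. A one-sided pointwise limit of $u_\sigma$, as $\sigma\to\rho$, is comparable with $u_\rho$ and has the same value of $\Psi$. It therefore equals $u_\rho$, which proves continuity.

*2nd Step.* We claim that $\lambda(\rho)\to+\infty$ and $u_\rho\to\zeta$ almost everywhere as $\rho\to\rho^*$.

If $\lambda(\rho)<\Lambda$ for all $\rho$, then a global minimum $u$ of $I_\Lambda$ lies above every $u_\rho$. This gives $-\Psi(2u)>-\Psi(u)\ge\rho^*$, which is impossible.

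Next, let $G>0$ be the Green function of $\Omega$, so that

$$u_\rho(x)=\lambda(\rho)\int_\Omega G(x,y)f(u_\rho(y))\,dy .$$

If the increasing limit of $u_\rho$ were smaller than $\zeta$ on a set of positive measure, Fatou's lemma would make that limit infinite everywhere. This contradiction proves the claim.

*3rd Step.* Suppose that a positive solution $v$ of $(P_\lambda)$ differs from every $u_\rho$. The sets

$$J_1=\{\rho:\lambda(\rho)\le\lambda\},\qquad J_2=\{\rho:\lambda(\rho)>\lambda\}$$

are non-empty intervals which partition $[0,\rho^*[$. Since $u_0\le v$, Lemma 1(2) gives $u_\rho\le v$ on $J_1$.

By the 2nd Step and Lemma 1(1), we have $v\le u_\rho$ for $\rho$ near $\rho^*$. By Lemma 1(2), this holds on all of $J_2$. At the common endpoint of $J_1$ and $J_2$, continuity gives $u_\rho=v$, a contradiction.

Hence $v=u_\rho$ for some $\rho$, and $\lambda(\rho)=\lambda$ by (A). ∎

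We now turn to the time map. For $0<t<\zeta$ and $z>0$, define

$$S(t,z)=\sqrt z\int_0^t\frac{ds}{(z+\beta(t,s)^2)^{3/2}},\qquad R=\frac1S,$$

$$k=\frac{R-f(t)}{z},\qquad \gamma=\frac{2\,(R-f(t)-zR_z)}{R}=-\frac{2z^2k_z}{R}.$$

The functions $S$ and $R$ are of class $C^1$, and $\gamma$ is continuous. We say that $f$ is *linear on* $[0,t]$ if $f(s)=cs$ there for some constant $c$.

**Lemma 4** *Let $0<t<\zeta$, and let $T$ be non-decreasing on $]0,t]$. Then $R(t,\cdot)$ is strictly increasing and concave, and $R(t,0^+)=f(t)$. For every $z>0$,*

$$0\le\gamma(t,z)\le2, \tag{3}$$

*and $\gamma(t,z)>0$ unless $f$ is linear on $[0,t]$.*

**Proof** Let $\mu$ be the finite positive measure on $[0,t[$ such that $\mu([0,m])=\frac2\pi T(m)$ for $0<m<t$. We use Abel's inversion. Since

$$\int_\sigma^s\frac{f(m)\,dm}{\beta(s,m)\beta(m,\sigma)}=\frac\pi2,\qquad \int_\sigma^s\frac{f(m)\,dm}{\beta(s,m)}=\beta(s,\sigma)\qquad(0\le\sigma<s),$$

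two applications of Fubini's theorem give

$$s=\frac2\pi\int_0^s\frac{f(m)T(m)}{\beta(s,m)}\,dm=\int_{[0,s[}\beta(s,m)\,d\mu(m)\qquad(0<s\le t). \tag{4}$$

Thus Lebesgue measure on $[0,t]$ is the $\mu$-integral of the Stieltjes measures $d_s\beta(s,m)$ on $[m,t]$. Insert this in the definition of $S$ and substitute $y=\beta(s,m)$. Writing $b=b(m)=\beta(t,m)$, we have $\beta(t,s)^2=b^2-y^2$, whence

$$S(t,z)=\int_{[0,t[}\int_0^{b}\frac{\sqrt z\,dy}{(z+b^2-y^2)^{3/2}}\,d\mu(m)=\int_{[0,t[}\frac{b}{z+b^2}\,d\mu(m). \tag{5}$$

It follows that $S_z<0$. By the Cauchy–Schwarz inequality,

$$2S_z^2=2\left(\int\frac{b\,d\mu}{(z+b^2)^2}\right)^2\le2\int\frac{b\,d\mu}{z+b^2}\int\frac{b\,d\mu}{(z+b^2)^3}=SS_{zz}.$$

Hence $R_z>0$ and $R_{zz}\le0$.

Equality above requires $b$ to be constant $\mu$-almost everywhere, so that $\mu$ is a point mass. This mass must be at $0$, because $T>0$. Then (4) shows that $f$ is linear on $[0,t]$. In every other case, $R(t,\cdot)$ is strictly concave.

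Finally, the substitution $r=F(t)-F(s)$ gives

$$S(t,z)=\int_0^{F(t)}\frac{\sqrt z}{(z+2r)^{3/2}}\,\frac{dr}{f(s(r))}.$$

The kernel has unit mass on $]0,+\infty[$. As $z\to0^+$, it concentrates at $r=0$ and tends to zero uniformly away from that point. Since $1/f(s(r))$ is integrable and continuous at $0$, we get $R(t,0^+)=f(t)$.

Concavity now yields $0\le R-f(t)-zR_z\le R$, the first inequality being strict when $R(t,\cdot)$ is strictly concave. ∎

Replacing $f$ by $\lambda f$ multiplies $T$ by a constant, so in the next three lemmas we may take $\lambda=1$. Given a positive solution $u$ of $(P_1)$, we put, on $\Omega'=\{x\in\Omega:\nabla u(x)\ne0\}$,

$$z=|\nabla u|^2,\qquad n=\frac{\nabla u}{|\nabla u|},\qquad A=f(u)+D^2u(n,n).$$

The functions $R,k,\gamma$ are evaluated at $(u,|\nabla u|^2)$.

For a vector field $Z\in W^{1,p}_{\rm loc}(\Omega')$, $p>N$, set

$$\mathcal H(Z)=-\operatorname{div}Z-|Z|^2-f'(u).$$

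Expanding $\int|\nabla\eta-\eta Z|^2\ge0$ and integrating by parts, we obtain

$$Q_u(\eta)\ge\int_{\Omega'}\mathcal H(Z)\,\eta^2\,dx\qquad\text{for all }\eta\in C_c^\infty(\Omega'). \tag{6}$$

**Lemma 5** *The field $Z_0=k\nabla u$ satisfies $\mathcal H(Z_0)=\gamma RA/z$ almost everywhere in $\Omega'$.*

**Proof** Let $\partial=\partial_t-2f(t)\partial_z$. This operator annihilates $z+2F(t)$, so $\partial(S/\sqrt z)=z^{-3/2}$. Consequently,

$$\partial S=\frac{1-fS}{z},\qquad \partial R=-kR .$$

Applying $\partial$ to $zk=R-f$, we find

$$z\,\partial k=fk-zk^2-f'$$

wherever $f$ is differentiable. Since $\nabla z\cdot\nabla u=2z(A-f)$, it follows that

$$\operatorname{div}Z_0=-fk+z\,\partial k+2zk_zA=-zk^2-f'+2zk_zA .$$

Therefore $\mathcal H(Z_0)=-2zk_zA=\gamma RA/z$. ∎

**Lemma 6** *Let $\Omega\subset\mathbb R^2$ be bounded, convex and of class $C^{1,1}$, and let $u$ be a stable positive solution of $(P_1)$. Then the linearized equation has a positive solution $\varphi$ such that*

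$$\det\big(D^2u-\nabla u\otimes\nabla\log\varphi\big)>0\quad\text{in }\Omega. \tag{7}$$

*In particular, $u$ has finitely many critical points.*

**Proof** Here $u\in W^{2,p}(\Omega)$ for all finite $p$, so $\nabla u\in H^1(\Omega)\cap C(\overline\Omega)$. By Hopf's lemma, $\nabla u=-|\nabla u|\nu\ne0$ on $\partial\Omega$, where $\nu$ is the outer normal.

If $u$ is strictly stable, put $\varepsilon=1$ and let $\varphi$ solve the linearized equation with boundary values $|\nabla u|$. It is positive by the maximum principle. Otherwise, put $\varepsilon=0$ and let $\varphi\in X$ be a positive zero of $Q_u$. In both cases,

$$\varphi\in H^1(\Omega)\cap C(\overline\Omega)\cap W^{2,p}_{\rm loc}(\Omega),\qquad \varphi=\varepsilon|\nabla u|\ \text{ on }\partial\Omega .$$

Suppose that the determinant in (7) vanishes at $x_0\in\Omega$. The matrix is $\varphi$ times the Jacobian matrix of $\nabla u/\varphi$. Hence there are $a\in\mathbb R^2\setminus\{0\}$ and $c\in\mathbb R$ such that

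$$w=a\cdot\nabla u-c\varphi$$

satisfies $w(x_0)=0$ and $\nabla w(x_0)=0$. This function solves the linearized equation, and

$$w=-|\nabla u|\,(a\cdot\nu+c\varepsilon)\quad\text{on }\partial\Omega .$$

In particular, $w\not\equiv0$. Since $\nu$ turns monotonically once along $\partial\Omega$, each of the sets $\partial\Omega\cap\{w>0\}$ and $\partial\Omega\cap\{w<0\}$ is connected or empty.

Let $D$ be a component of $\Omega\cap\{w\ne0\}$. If $w$ vanished on $\partial D$, then $|w|\chi_D$ would be a non-trivial zero of $Q_u$ in $X$. By (C), it would be positive throughout $\Omega$, whereas it vanishes at $x_0$. Thus $\overline D$ contains a point of $\partial\Omega$ at which $w\ne0$. It follows that both

$$\{x\in\overline\Omega:w(x)>0\}\quad\text{and}\quad\{x\in\overline\Omega:w(x)<0\}$$

are connected. Being relatively open in $\overline\Omega$, they are path connected.

On the other hand, $|\Delta w|\le C|w|$. By the Hartman–Wintner theorem [11],

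$$w(x)=H(x-x_0)+o(|x-x_0|^d),$$

where $H$ is a non-zero homogeneous harmonic polynomial of degree $d\ge2$. Hence there are four short segments issuing from $x_0$ on which, in cyclic order, $w$ has the signs $+,-,+,-$. Initial pieces of the two positive segments can be completed to a Jordan curve contained in $\{w>0\}\cup\{x_0\}$. This curve separates the two negative segments, a contradiction.

So the determinant never vanishes. At a maximum point of $u$, it equals $\det D^2u\ge0$, and (7) follows by continuity. The critical points of $u$ are therefore non-degenerate. They stay away from $\partial\Omega$, so their number is finite. ∎

**Lemma 7** *Assume (ii) of Theorem 1. Let $\Omega$ be a bounded convex planar domain or a ball of $\mathbb R^N$, $N\ge3$. If $u=\bar u_\lambda$ is non-zero and $f$ is not linear on $[0,\max u]$, then $u$ is strictly stable.*

**Proof** Take $\lambda=1$. Choose $t_0\in\,]0,\max u[$ such that $f$ is not linear on $[0,t_0]$. By Lemma 4,

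$$\gamma>0\quad\text{on }\Omega'\cap\{u>t_0\}. \tag{8}$$

In the planar case, we shall prove that

$$Q_u(\eta)\ge\frac1{12}\int_{\Omega'}\gamma\,|\nabla n|^2\eta^2\,dx\qquad\text{for all }\eta\in X. \tag{9}$$

*1st Step.* Suppose that $\Omega\subset\mathbb R^2$ is of class $C^{1,1}$. In this step we use only (ii) and the stability of $u$. Take $\varphi$ from Lemma 6 and put

$$Z_1=\nabla\log\varphi,\qquad Y=Z_1-Z_0 .$$

Then $\mathcal H(Z_1)=0$.

Complete $n$ to an orthonormal basis $(n,\tau)$, and put $B=D^2u(n,\tau)$. The equation gives $D^2u(\tau,\tau)=-A$. Since $f+zk=R$, the matrix in (7) is, in this basis,

$$\begin{pmatrix}A-R-\sqrt z\,Y\cdot n& B-\sqrt z\,Y\cdot\tau\\ B&-A\end{pmatrix}.$$

Set $\omega=(An+B\tau)/\sqrt z$, so that $|\omega|^2=(A^2+B^2)/z=|\nabla n|^2$. Dividing the determinant by $z$, we can rewrite (7) as

$$\frac{RA}{z}>|\omega|^2-\omega\cdot Y. \tag{10}$$

Now take $Z=\frac14Z_0+\frac34Z_1$. By Lemma 5, (10) and the two bounds in (3),

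$$
\begin{aligned}
\mathcal H(Z)&=\tfrac14\mathcal H(Z_0)+\tfrac34\mathcal H(Z_1)+\tfrac3{16}|Y|^2\\
&\ge\frac\gamma4\Big(|\omega|^2-\omega\cdot Y+\tfrac38|Y|^2\Big)\\
&=\frac\gamma4\Big(\tfrac13|\omega|^2+\tfrac38\big|Y-\tfrac43\omega\big|^2\Big)\ \ge\ \frac\gamma{12}|\nabla n|^2 .
\end{aligned}
$$

Thus (6) gives (9) for $\eta\in C_c^\infty(\Omega')$. Since $\Omega\setminus\Omega'$ is finite, these functions are dense in $X$. Fatou's lemma gives (9) for all $\eta\in X$.

*2nd Step.* Let $\Omega\subset\mathbb R^2$ be any bounded convex domain. The domains

$$\Omega_j=\{x:\operatorname{dist}(x,\Omega)<1/j\}$$

are convex and of class $C^{1,1}$. Let $u_j$ be the greatest solution on $\Omega_j$, extended by zero. By (B), we have $u\le u_{j+1}\le u_j$.

By (A), the limit of $u_j$ belongs to $H^1(\mathbb R^2)$. It vanishes almost everywhere outside the convex set $\Omega$, so it belongs to $X$. It is a solution lying above $u$, hence it equals $u$. Interior estimates give $u_j\to u$ in $C^2_{\rm loc}(\Omega)$.

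The functions $f'(u_j)$ are uniformly bounded. If $V$ is a weak-star limit of a subsequence in $L^\infty(\Omega)$, passing to the limit in $\nabla f(u_j)=f'(u_j)\nabla u_j$ gives $f'(u)\nabla u=V\nabla u$. Hence $V=f'(u)$ almost everywhere, by (C).

Therefore $Q_{u_j}(\eta)\to Q_u(\eta)$ for $\eta\in C_c^\infty(\Omega)$. The 1st Step applies to each $u_j$, and Fatou's lemma yields (9) for these $\eta$. By density and Fatou's lemma again, (9) holds on $X$.

*3rd Step.* Suppose, still in the planar case, that $u$ is not strictly stable. Inserting a positive zero of $Q_u$ in (9) and using (8), we find $\nabla n=0$ on $\Omega'\cap\{u>t_0\}$.

By Sard's theorem, $u$ has a regular value $t\in\,]t_0,\max u[$. A component of $\{u=t\}$ is then a closed regular curve with constant normal, which is impossible.

*4th Step.* Let $\Omega$ be a ball centred at the origin. The greatest solution is invariant under rotations, so $u=u(r)$. The equation gives $u'(r)<0$ for $r>0$, and hence

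$$A=f(u)+u''=-\frac{N-1}{r}\,u'>0 .$$

The space $C_c^\infty(\Omega\setminus\{0\})$ is dense in $X$. By (6), Lemma 5 and Fatou's lemma,

$$Q_u(\eta)\ge\int_{\Omega'}\frac{\gamma RA}{z}\,\eta^2\,dx\qquad\text{for all }\eta\in X .$$

By (8), no positive function can be a zero of $Q_u$. Thus $u$ is strictly stable. ∎

## 3. PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 2** The equivalence of (a) and (b) is Cordaro's theorem, and (a) $\Rightarrow$ (c) follows from Lemma 3.

Assume (c). If $(P_\lambda)$ has two distinct positive solutions, Lemma 2 shows that their values of $\Psi$ differ. Both values are supergradients at $\lambda$ of the concave function $\sigma\mapsto\min_X I_\sigma$. This function has at most countably many points of non-differentiability, so (d) holds.

If (a) fails, Ricceri's theorem gives three solutions for every $\lambda$ in an open interval. At least two are non-zero, hence positive, so (d) fails. ∎

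**Proof of Theorem 1**

**(i) $\Leftrightarrow$ (ii)**

The positive solutions on $]-1,1[$ are exactly the functions $x\mapsto U_m(T(m)x)$, with $0<m<\zeta$ and $\lambda=T(m)^2$.

If $T$ is non-decreasing, it takes at most countably many values more than once. Theorem 2 then gives (i).

Conversely, assume (i). By Lemma 3, the solutions with maxima $m<m'$ are $u_\rho$ and $u_{\rho'}$ for some $\rho<\rho'$. Hence $T(m)^2=\lambda(\rho)\le\lambda(\rho')=T(m')^2$.

**(ii) $\Rightarrow$ (iv)**

Let $\Omega$ be a bounded convex planar domain or a ball of $\mathbb R^N$, $N\ge3$. Let $[0,\ell]$ be the largest interval on which $f$ is linear, with $\ell=0$ if there is no such non-trivial interval. Our assumptions on $f$ give $\ell<+\infty$.

By (B), the map $\lambda\mapsto\bar u_\lambda$ is non-decreasing. It is right-continuous in $L^2(\Omega)$, because its right limit at $\lambda$ is a solution of $(P_\lambda)$ lying above $\bar u_\lambda$. We claim that

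$$\text{this map is left-continuous at }\lambda>0\ \text{ if }\ \bar u_\lambda=0\ \text{ or }\ \max\bar u_\lambda>\ell. \tag{11}$$

The first case follows from monotonicity. In the second, Lemma 7 and (2) give

$$\inf_{\|\eta\|=r}I_\lambda(\bar u_\lambda+\eta)>I_\lambda(\bar u_\lambda)$$

for every small $r>0$. Fix such an $r$. Since $\Psi$ is bounded on bounded sets, the inequality persists with $I_\sigma$ in place of $I_\lambda$ when $\sigma<\lambda$ is close to $\lambda$. A minimum point $v_\sigma$ of $I_\sigma$ on the closed ball of centre $\bar u_\lambda$ and radius $r$ is then interior, so it solves $(P_\sigma)$. From $v_\sigma\le\bar u_\sigma\le\bar u_\lambda$ and the arbitrariness of $r$, we obtain (11).

Suppose first that $\ell=0$. Then $\sigma\mapsto\bar u_\sigma$ is continuous, and $\bar u_0=0$. If $v$ is a positive solution of $(P_\lambda)$, Lemma 1(2) gives $\bar u_\sigma\le v$ for $0\le\sigma<\lambda$. Hence $\bar u_\lambda\le v$, that is, $v=\bar u_\lambda$.

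Suppose now that $\ell>0$, with $f(t)=ct$ on $[0,\ell]$. Put $\lambda_*=\lambda_1(\Omega)/c$, and let $\psi$ be the positive first eigenfunction with maximum $1$. The functions $s\psi$, $0<s\le\ell$, solve $(P_{\lambda_*})$. They are the only positive solutions, for any parameter, whose maximum is at most $\ell$. Thus $\sigma\mapsto\bar u_\sigma$ is continuous at every $\sigma\ne\lambda_*$.

Lemma 1(2) gives $\bar u_\sigma\le s\psi$ for all $\sigma<\lambda_*$ and $0<s\le\ell$. Therefore $\bar u_\sigma=0$ for $\sigma<\lambda_*$, and left-continuity fails at $\lambda_*$. By (11), we must have $\bar u_{\lambda_*}=\ell\psi$. This proves the assertion for $\lambda\le\lambda_*$.

For $\lambda>\lambda_*$, let $v$ be a positive solution of $(P_\lambda)$. Follow the segment from $0$ to $\ell\psi$, and then the curve $\bar u_\sigma$, $\lambda_*\le\sigma<\lambda$. By Lemma 1(2), this continuous path stays below $v$. As before, $v=\bar u_\lambda$.

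We have also shown that, outside the exceptional case in (iv), a positive solution is the greatest one and has maximum larger than $\ell$. By Lemma 7, it is strictly stable.

**(iv) $\Rightarrow$ (iii)**

For a given $\Omega$, the exceptional case occurs for at most one $\lambda$. So Theorem 2 applies. The same argument proves the statement on (1) for balls.

**(iii) $\Rightarrow$ (ii)**

For $L>0$ and $0\le m<\zeta$, put

$$e_L(m)=\int_0^m\beta(m,s)\,ds-LF(m)=\int_0^m f(s)(T(s)-L)\,ds,$$

where the second equality follows from Fubini's theorem. If $w\in H_0^1(]-L,L[)$ is non-negative and has maximum $m$, then

$$\tfrac12w'^2+F(m)-F(w)\ge|w'|\,\beta(m,w).$$

Integration gives

$$\int_{-L}^L\big(\tfrac12w'^2-F(w)\big)\,dx\ge2e_L(m). \tag{12}$$

When $T(m)\le L$, equality holds for the function $W_m$ obtained from $U_m$ by inserting, at its maximum, a plateau of length $2(L-T(m))$.

Suppose that $m_1<m_2$ and $T(m_1)>T(m_2)$. Choose $m_3\in\,]m_1,m_2[$ such that $T<T(m_1)$ on $[m_3,m_2]$, and put

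$$\kappa=\int_{m_3}^{m_2}f(s)(T(m_1)-T(s))\,ds>0 .$$

Choose $\varepsilon\in\,]0,m_1[$ with $\int_0^\varepsilon fT\,ds<\kappa/2$. Let $m_0$ maximize $T$ on $[\varepsilon,m_2]$, and take $L=T(m_0)$. Then $L\ge T(m_1)$ and $m_0<m_3$, so

$$e_L(m)-e_L(m_2)=\int_m^{m_2}f(s)(L-T(s))\,ds\ge\frac\kappa2\qquad(0\le m\le m_0). \tag{13}$$

Consider the rectangle $\Omega=\,]-L,L[\,\times\,]-b,b[$, with $b>1$. By (iii), Lemma 3 applies to it. The function $w(x)=U_{m_0}(x_1)$ solves $-\Delta w=f(w)$ and does not belong to $X$. Lemma 1(2) therefore gives $u_\rho\le w$ whenever $\lambda(\rho)\le1$. In particular, every solution of $(P_1)$ is bounded by $m_0$.

Applying (12) and (13) to the horizontal sections of a global minimum of $I_1$, we obtain

$$\min_X I_1\ge4b\,e_L(m_2)+2b\kappa .$$

On the other hand, testing with $W_{m_2}(x_1)\min\{1,b-|x_2|\}$ gives

$$\min_X I_1\le4b\,e_L(m_2)+C,$$

with $C$ independent of $b$. These inequalities are incompatible for large $b$, and (ii) follows. ∎

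## 4. PROOFS OF THEOREM 3 AND COROLLARY 1

**Proof of Theorem 3** Put $f(t)=g(\min\{t,M\})$ for $t\ge0$. This function satisfies our standing assumptions, with $\zeta=+\infty$. For $m>M$, set $z=2f(M)(m-M)$. Then

$$T(m)=\int_0^M\frac{ds}{(z+\beta(M,s)^2)^{1/2}}+\frac{\sqrt z}{f(M)}.$$

Lemma 4, applied with $t=M$, gives

$$\frac{dT}{dz}=\frac1{2\sqrt z}\left(\frac1{f(M)}-\frac1{R(M,z)}\right)>0 .$$

Hence $f$ satisfies (ii). Every solution considered in Theorem 3 is a positive solution of $(P_\lambda)$ for this $f$. Uniqueness and strict stability follow from the proof of (ii) $\Rightarrow$ (iv). ∎

**Proof of Corollary 1** For the exponential, one has

$$U_m(x)=m-2\log\cosh\big(e^{m/2}x/\sqrt2\big).$$

Thus $T(m)=\sqrt2\,s/\cosh s$, where $s>0$ is determined by $\cosh s=e^{m/2}$. This function increases on $]0,m_*]$ and strictly decreases afterwards.

Part (3) follows from Theorem 3 with $M=m_*$. By the preceding proof, $e^{\min\{t,M\}}$ satisfies (ii) when $M\le m_*$. When $M>m_*$, its time map decreases on $[m_*,M]$. Theorem 1 gives part (1).

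Huang and Wang [12] proved that the one-dimensional bifurcation curve of the Arrhenius function, in the $(\lambda,\max u)$-plane, is monotone increasing for $0<a\le a_0$ and S-shaped for $a>a_0$. Since this curve is $\lambda=T(m)^2$, assertion (ii) holds exactly when $a\le a_0$. Theorem 1 gives part (2). ∎
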